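# A SHORTER PROOF OF CSISZÁR'S CHARACTERIZATION OF REGULAR, LOCAL INFERENCE RULES

Claude

*Autonomous unpublished manuscript*

Csiszár (1991) characterized the regular, local rules for selecting a point from each linearly constrained subset of $R^n$ or the positive orthant ($n\ge3$), or of the open probability simplex ($n\ge5$). They are the rules that minimize a suitable sum of functions of one coordinate. We give a shorter, self-contained proof, in which one gluing argument replaces the functional equations and covers the three domains, with or without a prior guess. We also supply a missing step in the converse and correct one assertion of the original theorem: on the simplex, a function of the stated class generates a rule if and only if it satisfies an additional condition at the vertices.

*Key words and phrases.* Linear inverse problems, selection rule, projection rule, separable function, quasiconvexity, least squares, maximum entropy.

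## 1. Introduction

When linear measurements do not determine an unknown vector, a rule is needed for choosing among the vectors compatible with them. The customary rules, least squares and maximum entropy among them, minimize a sum with one term per coordinate. Theorem 1 of Csiszár (1991) derives this form from postulates, called regularity and locality, that make no mention of minimization. All the other characterizations in that paper rest on it.

Shore and Johnson (1980) and Skilling (1988) had assumed a variational principle from the outset, whereas Paris and Vencovská (1990) reached maximum entropy without one. Csiszár (2008) surveys the subject. Lensberg (1987) obtained an analogous additive representation of bargaining solutions. Recently Trésor, van de Laar and de Vries (2026) have derived divergences from axioms on preorders, using Debreu's additive representation theorem. These works have different hypotheses, and we know of no proof of Csiszár's theorem other than the original.

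That proof attaches a hyperplane to each point and shows, by a homeomorphism lemma, that the hyperplane varies continuously. It then solves functional equations for the ratios of the coefficients. The simplex needs a separate system of four equations and three applications of an extension lemma. The argument is repeated in outline for rules with a prior guess, and further arguments settle the sign of the resulting function and its uniqueness.

We keep the plan of finding a normal vector, separating its coordinates and integrating, but make two changes. First, we record on which side of a given point the rule selects on each *line*. This gives an oriented normal, so no question of sign arises. Locality applies to it at once, and continuity of the normal is never needed. Second, we read all the coordinates of all the normals on one scale, fixed by four reference coordinates. This treats every case together and also gives uniqueness. Two lemmas then suffice to derive the representation from the postulates.

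Lemma 1 compresses Csiszár's rotation argument. The use of small coordinates in the simplex, and the derivation of infinite slopes from the continuity postulate, are also ideas of his. No result of his paper is assumed.

The converse needs two repairs. The original infers the distinctness postulate from differentiability, but one must also know that the minimized function has only one critical point. We prove this in Lemma 3. At noncritical points that lemma is a classical fact about quasiconvex functions [cf. Arrow and Enthoven (1961)]. Its perturbation step is in the spirit of Debreu and Koopmans (1982) and Crouzeix and Lindberg (1986), who study separable quasiconvex functions on product sets. The original also asserts that every function of the stated class attains its minimum on every feasible set. On the simplex this is false (Example 1), and we give the exact condition. The characterization of the rules is unaffected.

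Section 2 recalls the postulates and Section 3 states the results. The lemmas are in Section 4, and the theorems are proved in Section 5.

## 2. Preliminaries, postulates

Let $R_+=(0,\infty)$ and $\Delta_n=\{v\in R_+^n:\sum v_i=1\}$. The basic set $S$ is $R^n$, $R_+^n$ or $\Delta_n$, and correspondingly $V$ is $R$, $R_+$ or $(0,1)$. **Throughout, $n\ge3$, and $n\ge5$ if $S=\Delta_n$.** The unit vectors are denoted by $e_i$.

Let $\mathscr L$ be the family of nonempty intersections of $S$ with affine subspaces. Members of dimension 1 are *lines*, and members of codimension 1 in $S$ are *hyperplanes*. Members of a given dimension carry the usual topology: $L_r\to L$ if base points and bases of their affine hulls can be chosen to converge to a base point and a basis of the affine hull of $L$. The following definitions are Csiszár's.

**DEFINITION 1.** A *selection rule* assigns to each $L\in\mathscr L$ a point $\Pi(L)\in L$. It is *generated* by $F$ if $\Pi(L)$ is always the unique minimizer of $F$ on $L$. A *projection rule* consists of selection rules $\Pi(\cdot|u)$, one for each prior guess $u\in S$, with $\Pi(L|u)=u$ whenever $u\in L$. It is generated by $F(v|u)$ if each $\Pi(\cdot|u)$ is generated by $F(\cdot|u)$.

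**DEFINITION 2.** A selection rule is *regular* if it has these properties:

(i) (consistency) $\Pi(L)\in L'\subset L$ implies $\Pi(L')=\Pi(L)$;

(ii) (distinctness) two different hyperplanes with the same selected point both contain $\Pi(S)$;

(iii) (continuity) $\Pi$ is continuous on the members of $\mathscr L$ of each dimension.

A projection rule is regular if every $\Pi(\cdot|u)$ is.

**DEFINITION 3.** Consider members $L'=L_0\times M'$ and $L''=L_0\times M''$ of $\mathscr L$, where $L_0$ is given by linear constraints on the coordinates in a set $J$, and $M',M''$ by linear constraints on the others. A selection rule is *local* if $\Pi(L')$ and $\Pi(L'')$ always agree on $J$. A projection rule is local if $\Pi(L'|u')$ and $\Pi(L''|u'')$ agree on $J$ whenever $u'$ and $u''$ do.

## 3. Statement of results

**DEFINITION 4.** Continuously differentiable functions $f_1,\dots,f_n$ on $V$ form a *standard $n$-tuple with zero at* $v^0\in S$ if:

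(i) $f_i(v_i^0)=f_i'(v_i^0)=0$ for all $i$;

(ii) when $S\ne R^n$, $f_i'(x)\to-\infty$ as $x\to0$, for all $i$;

(iii) their *sum* $F(v)=\sum_i f_i(v_i)$ is nonnegative and strictly quasiconvex on $S$. The latter means that at interior points of a nondegenerate segment, $F$ is less than the larger of its values at the ends.

**THEOREM 1.** (i) *A selection rule is regular and local if and only if it is generated by the sum of a standard $n$-tuple. The zero of this $n$-tuple is $\Pi(S)$.*

(ii) *A projection rule is regular and local if and only if it is generated by a function $F(v|u)=\sum_i f_i(v_i|u_i)$ such that, for every $u\in S$, the $f_i(\cdot|u_i)$ form a standard $n$-tuple with zero at $u$.*

(iii) *In either case, $(f_i)$ and $(\tilde f_i)$ generate the same rule if and only if $\tilde f_i=cf_i$ for all $i$, with a single constant $c>0$.*

(iv) *If $S=R^n$ or $R_+^n$, the sum $F$ of every standard $n$-tuple generates a selection rule. If $S=\Delta_n$, it does so if and only if*

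$$\text{there are no } v\in\Delta_n \text{ and } i \text{ such that } t\mapsto F(v+t(e_i-v)) \text{ is nonincreasing on } [0,1). \tag{3.1}$$

*Accordingly, a function of the form in (ii) always generates a projection rule when $S\ne\Delta_n$, and does so when $S=\Delta_n$ exactly if each $F(\cdot|u)$ satisfies (3.1).*

This is Theorem 1 of Csiszár (1991), except that (3.1) is absent there. The condition holds if each $f_i'$ is bounded below near 1, in particular if the $f_i$ are convex, since the derivative in $t$ then tends to $+\infty$. It cannot be omitted.

**EXAMPLE 1.** Let $S=\Delta_5$, put $d(x|y)=x\log(x/y)-x+y$, and take
$$f_1(x)=d(x|\tfrac12)-d(1-x|\tfrac12),\qquad f_j(x)=d(x|\tfrac18),\quad j=2,\dots,5 .$$
Then $f_1'(x)=\log(4x(1-x))$, and (i), (ii) of Definition 4 hold with $v^0=(\frac12,\frac18,\frac18,\frac18,\frac18)$. Writing $v=(1-s,sp)$ with $p\in\Delta_4$, we find
$$F(v)=d(1-s|\tfrac12)+sH(p),\qquad H(p)=\sum_j p_j\log(4p_j)\ge0 .$$
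The first term is strictly convex in $s$. The second is convex in $v$, and strictly so for fixed $s$. Hence $F$ is strictly convex and the 5-tuple is standard.

Now fix $p$ with $H(p)>\log2$. Then $\partial F/\partial s=H(p)-\log(2(1-s))>0$ on $(0,1)$, so $F$ has no minimum on the line $\{(1-s,sp):0<s<1\}$. The functions $f_i(x)-f_i(y)-f_i'(y)(x-y)$ give a counterexample for projection rules.

For completeness we also derive Csiszár's Theorem 5, by essentially his route. Arrange the coordinates in an $l\times m$ array, where $l,m\ge2$, and $l+m\ge5$ if $S=\Delta_{lm}$. If $S=R^{lm}$, let $x\circ y=x+y$ and $D(v|u)=\frac12\|v-u\|^2$. Otherwise let $x\circ y=xy$ and $D(v|u)=\sum d(v_{ij}|u_{ij})$, the $I$-divergence.

Call $v$ *decomposable* if it has the form $v_{ij}=s_i\circ t_j$. Let $L_v$ consist of the points of $S$ with the same row and column sums as $v$. A selection rule is *composition-consistent* if $\Pi(L_v)=v$ for all decomposable $v$. A projection rule is so if $\Pi(\cdot|u)$ is, for all decomposable $u$.

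**THEOREM 2.** *For $S$ as just described, the regular, local, composition-consistent selection rules are those generated by $D(\cdot|u)$ with $u$ decomposable. The only such projection rule is the one generated by $D$.*

## 4. Basic lemmas

A slack coordinate makes the three basic sets look alike. If $S=\Delta_n$, let $I=\{1,\dots,n\}$. Otherwise let $I=\{0,1,\dots,n\}$, and give each direction $h\in R^n$ the extra coordinate $h_0=-(h_1+\dots+h_n)$, which is ignored in $v+h$ and $\nabla F(v)\cdot h$. In every case the space of directions is
$$T=\Big\{h\in R^I:\sum_{i\in I}h_i=0\Big\}.$$

Let $\Pi$ be regular. For $h\in T\setminus\{0\}$ and any $v$ such that $v+Rh$ meets $S$, define $\tau(v,h)$ by
$$\Pi\big(S\cap(v+Rh)\big)=v-\tau(v,h)\,h .$$
The function $\tau$ is continuous and odd in $h$; by the continuity postulate it is in fact jointly continuous in $(v,h)$.

**LEMMA 1.** *For every $v\in S$ there is $a(v)\in R^I$ such that*
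$$\operatorname{sgn}\tau(v,h)=\operatorname{sgn}\,(a(v)\cdot h),\qquad h\in T\setminus\{0\}.$$

PROOF. If $v=\Pi(S)$, take $a(v)=0$, by consistency. Otherwise call a linear subspace $E\subset T$ *stationary* if $\Pi(S\cap(v+E))=v$. Then $T$ is not stationary, and subspaces of stationary spaces are stationary.

Let $E$ be stationary of codimension at least 2. Let $h$ run over the unit circle of a plane in $T$ orthogonal to $E$. The function
$$h\mapsto h\cdot\big[\Pi(S\cap(v+E+Rh))-v\big]$$
is continuous and odd, so it has a zero. For that $h$ the selected point lies in $v+E$, and hence equals $v$ by consistency. Thus $E+Rh$ is stationary.

Every maximal stationary space therefore has codimension 1. By distinctness and consistency there is only one, say $E_0$. So $\tau(v,h)=0$ exactly when $h\in E_0$. Being continuous and odd, $\tau(v,\cdot)$ is positive on one side of $E_0$ and negative on the other. □

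Now let a regular, local projection rule be given, and put $U=S$. A regular, local selection rule is included by putting $U=\{v^0\}$ and $\Pi(\cdot|v^0)=\Pi$, where $v^0=\Pi(S)$. We write $\tau(v,h|u)$ and $a(v|u)$.

A pair $(v,u)\in S\times U$ *carries* the *labels* $(i,v_i,u_i)$, $1\le i\le n$. If $0\in I$, it also carries a label $*$ of index 0, common to all pairs. A *cell* is a set of labels carried by one pair. Two real functions on a set are *similar* if one is obtained from the other by a map $x\mapsto\lambda x+\mu$ with $\lambda>0$.

Suppose two pairs carry the same cell $\sigma$, with index set $J$. A line whose direction $h$ is supported by $J$ is the product of a line in the coordinates $J\setminus\{0\}$ and a point in the others. By locality, the two pairs therefore give the same value of $\tau$ for every such $h$. Linear functionals with the same sign everywhere are positive multiples of each other, so the two vectors $a$ have similar restrictions to $J$.

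We may thus say that a function $g$ of labels *fits* $\sigma$ if its restriction to $\sigma$ is similar to $(a_i(v|u))_{i\in J}$, where $(v,u)$ is any pair carrying $\sigma$. Call $\sigma$ *untied* if these $a_i$ are distinct.

**LEMMA 2.** *Some function on the set of all labels fits every cell. It is unique up to similarity.*

PROOF. We use two observations about a cell $\sigma$.

(a) If $\{\xi,\eta\}\subset\sigma$ is untied, values that fit $\{\xi,\eta\}$ extend in exactly one way to a function fitting $\sigma$. Hence $g$ fits $\sigma$ if it fits $\{\xi,\eta,\zeta\}$ for all $\zeta\in\sigma$.

(b) If $g$ fits $\{\xi,\eta,\zeta\}$ for one fixed $\xi\in\sigma$ and all $\eta,\zeta\in\sigma$, then it fits $\sigma$. Indeed, either some $\{\xi,\eta\}$ is untied and (a) applies, or both $g$ and $a$ are constant on $\sigma$.

*Frames.* Let finitely many cells be given, each with at most three labels. A *frame* for them is an untied cell $B$ of four labels with this property: for each given $\sigma$, any four or fewer labels of $\sigma\cup B$ with distinct indices form a cell.

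Frames exist. For fixed $u$ and $i\ne j$, the set of $v$ with $a_i(v|u)=a_j(v|u)$ is the zero set of $\tau(\cdot,e_i-e_j|u)$. It is closed and meets each line of direction $e_i-e_j$ just once, so it is nowhere dense. Thus the $v$ for which $(v,u)$ carries only untied cells are dense in $S$. If $S\ne\Delta_n$, any labels with distinct indices form a cell, and we are done. If $S=\Delta_n$, then since $n\ge5$, up to four labels with distinct indices form a cell as soon as their $v$-entries and their $u$-entries each sum to less than 1. So take for $B$ the first four labels of such a pair, with $v_1,\dots,v_4$ small and, if $U=S$, with $u_1,\dots,u_4$ small.

*Any finitely many cells are fitted by one function.* By (b) we may assume that each has at most three labels. Take a frame $B$ for them and a function $g$ on $B$ that fits $B$. For a label $\xi$ of a given cell, let $B_\xi$ consist of the members of $B$ whose index differs from that of $\xi$. Choose distinct $b,b'\in B_\xi$ and define $g(\xi)$ so that $g$ fits $\{\xi,b,b'\}$. The choice is immaterial. For a third $b''\in B_\xi$, the values of $g$ at $b,b',b''$ extend to a function fitting $\{\xi,b,b',b''\}$, so replacing $b'$ by $b''$ changes nothing. For $\xi\in B$ we recover the original value.

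If $\xi,\eta$ lie in a given cell, $B_\xi\cap B_\eta$ has at least two members. For any two of them, $g$ fits $\{\xi,\eta,b,b'\}$ by (a). If $\{\xi,\eta,\zeta\}$ is a given cell, there is some $b\in B_\xi\cap B_\eta\cap B_\zeta$. We have just seen that $g$ fits the triples in $\{\xi,\eta,\zeta,b\}$ that contain $b$. By (b) it fits this whole cell.

*Passage to all cells.* Fix an untied cell $P$ of two labels, and prescribe values that fit it. For each label $\xi$, choose a frame $B$ for $P$ and $\{\xi\}$. Let $\Sigma(\xi)$ consist of three cells: $P$ together with two members of $B$ of other indices; $B$ itself; and $\xi$ together with two members of $B_\xi$.

Functions that fit these cells and take the prescribed values on $P$ exist, by the preceding step. By (a), applied to the three cells in turn, they all have the same value at $\xi$. Call it $g(\xi)$. This already proves uniqueness.

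Given any cell $\sigma$, take a function that fits $\sigma$ and all the cells of $\Sigma(\xi)$, $\xi\in\sigma$, and normalize it on $P$. It agrees with $g$ on $\sigma$, so $g$ fits $\sigma$. □

The last lemma is not needed for deriving the representation from the postulates. It supplies the missing step in the converse.

**LEMMA 3.** *If $F$ is the sum of a standard $n$-tuple and $v,w\in S$, then*
$$w\ne v,\quad F(w)\le F(v)\qquad\Longrightarrow\qquad\nabla F(v)\cdot(w-v)<0. \tag{4.1}$$

PROOF. Call $v$ *critical* if $\nabla F(v)$ vanishes on $T$. For all $w'$ near the midpoint of $v$ and $w$ we have $F(w')<F(v)$, hence $\nabla F(v)\cdot(w'-v)\le0$ by quasiconvexity. If $v$ is not critical, the inequality must be strict at the midpoint, which gives (4.1). For $v=v^0$, the unique minimizer, (4.1) is vacuous. It remains to exclude a critical point $v\ne v^0$.

Let $v$ be such a point. Let $h,h'$ be nonzero directions that move disjoint sets of the $n$ coordinates, with $v+h\in S$. As $F$ is not constant on any segment, $w=v+th'$ is noncritical for some arbitrarily small $t$. Since $F$ is a sum, $\nabla F(w)\cdot h=0$, and (4.1) at $w$ gives
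$$F(v+h)-F(v)=F(w+h)-F(w)>0. \tag{4.2}$$
If $S\neq\Delta_n$, this applies to every coordinate direction. Then each $v_i$ minimizes $f_i$, so $v=v^0$, a contradiction.

Let $S=\Delta_n$. Now (4.2) applies to every $h\neq0$ with at least two zero coordinates. Choose a direction $h^*$ with $F(v+h^*)<F(v)$ and no zero coordinate. After renumbering, and for a suitable $\varepsilon=\pm1$, the first $m\ge3$ coordinates of $\varepsilon h^*$ are positive and the rest negative. Let $z=(z_j)_{j>m}$ be the negative ones, scaled to have sum $-1$. Put
$$\varphi_i(t)=f_i(v_i+\varepsilon t)-f_i(v_i)-\varepsilon tf_i'(v_i),\qquad q(t)=-\sum_{j>m}\varphi_j(z_jt),$$
$$G(h)=F(v+\varepsilon h)-F(v)=\sum_i\varphi_i(h_i).$$
For $\alpha\in R^m$ with sum 1 we have $G(t\alpha,tz)=\sum_{i\le m}\varphi_i(\alpha_it)-q(t)$. The set
$$K=\{\alpha\in\Delta_m:G(t\alpha,tz)<0\text{ for some }t>0\}$$
is nonempty and open in $\Delta_m$. We shall bound $K$ from outside and from inside, and find the bounds incompatible.

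Let $\alpha\in K$. For every $h$ near 0, some step from $h$ in the direction $(\alpha,z)$ lowers $G$, so $\nabla G(h)\cdot(\alpha,z)\le0$. At $h=t(e_i,z)$, $i\le m$, this reads $\alpha_i\varphi_i'(t)\le q'(t)$. Integrating, and applying (4.2) to the same $h$, we get $\alpha_i\varphi_i(t)\le q(t)<\varphi_i(t)$ for small $t>0$. Hence $q(t)>0$, and $c_i=\limsup_{t\downarrow0}\varphi_i(t)/q(t)$ lies in $[1,1/\alpha_i]$. As $K$ is open,
$$c_i\alpha_i<1\qquad\text{for all }\alpha\in K,\ i\le m. \tag{4.3}$$

Next we show that $q(t)=O(t^2)$. Since $G$ is not constant in the direction $e_1-e_2$, there are open intervals $I_1,I_2$ near 0 such that $\varphi_1'(I_1)$ and $\varphi_2'(I_2)$ are disjoint. For large $C$, the function $\varphi_i(x)-C(x-x_i)^2$, with $x_i$ the centre of $I_i$, has a local maximum at some $y_i\in I_i$. Thus for small $t$,
$$\varphi_i(y_i+t)\le\varphi_i(y_i)+t\varphi_i'(y_i)+Ct^2,\qquad i=1,2.$$
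The point $h=(y_1,y_2,-y_1-y_2,0,\dots,0)$ is noncritical for $G$. Choose $h'=(\beta_1,\beta_2,0,\dots,0,z)$ with $\beta_1+\beta_2=1$ and $\beta_1\varphi_1'(y_1)+\beta_2\varphi_2'(y_2)=0$. Then $\nabla G(h)\cdot h'=0$, and (4.1) yields, as required,
$$0<G(h+th')-G(h)\le C(\beta_1^2+\beta_2^2)t^2-q(t).$$

For large $r$ we can therefore pick $t_r\in(0,1/r]$ at which $q(t)/t^2$ is at least $1-1/r$ times its supremum over that interval. Then
$$\limsup_{r\to\infty}\ \varphi_i(\theta t_r)/q(t_r)\le c_i\theta^2,\qquad 0<\theta\le1,\ i\le m. \tag{4.4}$$
Consequently every $\alpha\in\Delta_m$ with $\sum c_i\alpha_i^2<1$ belongs to $K$.

Finally, as $n\ge5$, (4.2) gives $-\varphi_j(z_jt)<\varphi_1(|z_j|t/2)+\varphi_2(|z_j|t/2)$ for $j>m$. Summing over $j$ and using (4.4), we get $1\le(c_1+c_2)/4$. So we may assume $c_1>1$. Take a point of $K$, raise its first coordinate to $1/c_1$, and shrink the others proportionally to stay in $\Delta_m$. By (4.3) the new point $\alpha$ has $c_i\alpha_i<1$ for $i>1$. Hence $\sum c_i\alpha_i^2<\sum\alpha_i=1$, and $\alpha\in K$. But $c_1\alpha_1=1$, contrary to (4.3). □

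## 5. Proof of the main results

PROOF OF THEOREM 1. *Necessity in* (i) *and* (ii). Let $g$ be given by Lemma 2, and write $g_i(x|y)$ for its value at $(i,x,y)$.

Since $\tau(u,\cdot|u)=0$, $g$ is constant on the labels carried by $(u,u)$. Priors with a common coordinate give the same constant. Any $u,u'\in S$ are linked through two priors that have first coordinates $u_1$ and $u_1'$ and a common small second coordinate. So there is only one constant, and we may take it to be 0. Then $g_i(u_i|u_i)=0$, and $g(*)=0$ when $*$ is present. Lemma 1 becomes
$$\operatorname{sgn}\tau(v,h|u)=\operatorname{sgn}\sum_{i=1}^n g_i(v_i|u_i)h_i. \tag{5.1}$$

We obtain continuity and the behaviour at 0 together. Fix a label $(i,x_1,y)$. From a frame for it take two labels $b,b'$ with indices $j,k\ne i$, and let $(v,u)$ carry all three labels. For $x<x_1$, form $v(x)$ by replacing $v_i$ with $x$ and, if $S=\Delta_n$, adding $x_1-x$ to one fixed coordinate outside $\{i,j,k\}$.

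Let $c\in R$. As $g(b)\ne g(b')$, there is $h\in T$, supported by $\{i,j,k\}$, with $h_i=1$ and $h_jg(b)+h_kg(b')=-c$. By (5.1),
$$\operatorname{sgn}\big(g_i(x|y)-c\big)=\operatorname{sgn}\tau(v(x),h|u),\qquad x\in V,\ x<x_1 .$$
So the sets of $x<x_1$ where $g_i(x|y)>c$ and where $g_i(x|y)<c$ are open. Since $c$ and $x_1$ are arbitrary, $g_i(\cdot|y)$ is continuous.

If $S\ne R^n$, the line $v(0)+Rh$ still meets $S$, and its selected point has $i$th coordinate $-\tau(v(0),h|u)>0$. By continuity of $\tau$, $g_i(x|y)<c$ for all small $x$. Thus $g_i(x|y)\to-\infty$ as $x\to0$.

Now put
$$f_i(x|y)=\int_y^xg_i(t|y)\,dt,\qquad F(v|u)=\sum_if_i(v_i|u_i).$$
If $v$ is the point selected from a line of direction $h$, then $\tau(v+th,h|u)=t$. By (5.1), the derivative of $F(v+th|u)$ has the sign of $t$. Hence $F(\cdot|u)$ is strictly quasiconvex. By consistency, $\Pi(L|u)$ is selected from every line in $L$ through it, so it is the unique minimizer of $F(\cdot|u)$ on $L$. The case $L=S$ gives $F(\cdot|u)\ge F(u|u)=0$. Thus the $n$-tuples are standard and generate the rule.

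*Sufficiency in* (i) *and* (ii). Let the rule be generated as stated. Consistency is evident. So is locality, because on a product set the two groups of terms are minimized separately. For the remaining postulates fix the prior, if any, and let $v^0$ be the zero of the $n$-tuple; clearly $\Pi(S)=v^0$.

If a hyperplane has selected point $v\ne v^0$, then $v$ is noncritical by Lemma 3. The hyperplane must then be $\{w\in S:\nabla F(v)\cdot(w-v)=0\}$. This gives distinctness.

For continuity, let $L_r\to L$ and $v=\Pi(L)$, and choose $v_r\in L_r$ with $v_r\to v$. Suppose that $\|\Pi(L_r)-v_r\|>\delta$ along a subsequence, for some small $\delta>0$. Let $w_r$ be the point at distance $\delta$ from $v_r$ on the segment to $\Pi(L_r)$. Then $F(w_r)\le F(v_r)$. A limit point $w$ satisfies $w\in L$, $w\ne v$ and $F(w)\le F(v)$, which is impossible.

*Part* (iii). Let $(f_i)$ generate the rule. If $\tau(v,h|u)=0$, the derivative of $F(\cdot|u)$ at $v$ in direction $h$ vanishes. Otherwise Lemma 3, with $w=v-\tau h$, shows that it has the sign of $\tau$. So (5.1) holds with $g_i=f_i'$, and these derivatives, with the value 0 at $*$, fit every cell. By Lemma 2, $\tilde f_i'=cf_i'+\mu$ with $c>0$. Evaluation at a zero gives $\mu=0$, and integration gives $\tilde f_i=cf_i$. The converse is trivial.

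*Part* (iv). If $F$ attains its minimum on the line through $v$ and $e_i$, it increases strictly from the minimizer toward $e_i$. So (3.1) is necessary.

Conversely, minimizers are unique by strict quasiconvexity, so only their existence is in question. Suppose that $F$ has no minimum on $L$, and let $(w_r)$ be a minimizing sequence in $L$. For each $v\in L$, Lemma 3 gives $\nabla F(v)\cdot(w_r-v)<0$ for large $r$. Passing to a subsequence leaves two cases.

In the first, $\|w_r\|\to\infty$ and $w_r/\|w_r\|\to h$, so $S\ne\Delta_n$. Then $v+th\in L$ and $\nabla F(v+th)\cdot h\le0$ for all $t\ge0$. But Lemma 3, applied on the coordinate lines through $v^0$, shows that $f_i'(x)$ has the sign of $x-v_i^0$. So this derivative is positive for large $t$, a contradiction.

In the second, $w_r\to w\notin S$. Then $\nabla F(v)\cdot(w-v)\le0$ for all $v\in L$, so $F$ is nonincreasing along the segment from any $v\in L$ to $w$. As $w$ is approached, its zero coordinates contribute terms tending to $+\infty$ to the derivative along the segment, and its coordinates in $V$ contribute bounded terms. Some coordinate of $w$ is therefore neither 0 nor in $V$. This means that $S=\Delta_n$ and $w$ is a vertex, so (3.1) fails. □

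PROOF OF THEOREM 2. Let $\psi(x)=x$ if $S=R^{lm}$, and $\psi(x)=\log x$ otherwise. By Lemma 3 and Lagrange's condition, a standard tuple with derivatives $g_{ij}$ selects $v$ from $L_v$ if and only if the array $g_{ij}(v_{ij})$ has the form $\lambda_i+\mu_j$. The terms of $D(\cdot|u)$ form a convex standard tuple, with $g_{ij}(x)=\psi(x)-\psi(u_{ij})$. So the stated rules have all the required properties.

Conversely, represent a regular, local, composition-consistent selection rule by Theorem 1, with zero at $u$. In the simplex we may assume $m\ge3$, and we take $s,t$ to be probability vectors. For $i\ne k$,
$$g_{ij}(s_i\circ t_j)-g_{kj}(s_k\circ t_j) \tag{5.2}$$
does not depend on $j$. Hence it does not depend on $t_j$, which can be varied while another coordinate of $t$ stays fixed. Therefore
$$g_{ij}(x\circ\delta)-g_{ij}(x)=g_{kj}(y\circ\delta)-g_{kj}(y)$$
for all $x,y,\delta\in V$, subject to $x+y<1$ in the simplex. The left side is thus independent of $x$. By continuity and Cauchy's equation, $g_{ij}(x)=c_j(\psi(x)-\psi(u_{ij}))$. Now (5.2) equals
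$$c_j\big[\psi(s_i)-\psi(s_k)-\psi(u_{ij})+\psi(u_{kj})\big].$$
Varying $s$ shows that all $c_j$ equal one constant $c$, which is positive by Definition 4(iii). Then $\psi(u_{ij})-\psi(u_{kj})$ is independent of $j$, so $u$ is decomposable.

For a projection rule we obtain $g_{ij}(x|u_{ij})=c(u)(\psi(x)-\psi(u_{ij}))$ for every decomposable $u$. Priors with a common entry have the same $c(u)$. A decomposable prior can have any prescribed $u_{11}\in V$ together with any sufficiently small $u_{22}>0$, so $c(u)$ is constant. Every element of $V$ occurs as the $(i,j)$ entry of a decomposable prior. Hence the rule is generated by $D$. □
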